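# Preemptive Queues with Sigmoid Utilities: Approximation Schemes via Separation of Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the control of a queue in which the utility of a task is a sigmoid, or any other non-decreasing, function of the attention it receives. Tasks of $N$ types arrive in Poisson streams and pay linear latency penalties. A policy routes them to $M$ operators, schedules them preemptively, and decides when to finish or drop each one. For fixed $M$ and $\epsilon>0$, and utilities given as tables, we compute in polynomial time a policy whose long-run net reward is at least $(1-\epsilon)U-P$, where $U$ and $P$ are the utility and penalty rates of any non-anticipating policy. If the tasks have a constant profit margin, we obtain a $(1-\epsilon)$ fraction of the optimal net reward. The number of types is part of the input, and nothing is assumed about the load or the time scales. The first guarantee extends to any number of identical operators and, with an exponentially small additive error, to bounded Lipschitz sigmoid functions.

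*Keywords:* sigmoid utility, multiclass queue, admission control, discretionary service time, approximation scheme, human attention allocation

## 1. Introduction

An operator who reviews a stream of evidence must trade accuracy against delay. The probability of a correct decision is well modeled by a sigmoid function of the time spent on it [1], but time spent on one task keeps the others waiting. A decision support system should therefore determine which tasks to keep, who should serve them, in what order, and for how long.

Srivastava and Bullo [2] give constant-factor algorithms for the static versions of this question, the knapsack and generalized assignment problems with sigmoid utilities. They observe that fixing one duration per task type in a stable queue is such a knapsack problem. They leave general queues, and general non-convex utilities, as open directions. In this paper we address both directions for queues with Poisson arrivals and preemptive service.

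Queues with discretionary service times have a substantial literature. Srivastava et al. [3, 4] combine sigmoid utilities with latency penalties, serve tasks in order of arrival, and propose receding-horizon policies. Hopp et al. [5] and Alizamir et al. [6] describe the structure of optimal policies in related models. If each utility has a single step, our problem becomes joint admission control and scheduling, a multiclass version of the problem of Naor [7]. Multiclass problems of this kind are usually treated through heavy-traffic limits [8] or numerical methods for those limits [9]. Exact control of general queueing networks requires exponential time [10].

Approximation schemes that compete with the best adaptive policy are less common. The closest result is due to AmaniHamedani et al. [11], who give bicriteria schemes for matching systems with a constant number of queues or with Euclidean costs in fixed dimension. Segev [12] gives a quasi-polynomial scheme for a finite population of impatient customers. We know of no earlier approximation scheme for admission control and scheduling with latency penalties and an unbounded number of types, even for one operator and single-step utilities.

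There are two obstacles. The state must record the attention received by every task present. Moreover, the types may live on exponentially different time scales, so truncating the queue does not give a small Markov decision process.

The contributions of this work are threefold. First, we show that widely separated time scales interact, up to a small error, only through one number per operator: the average attention left to the faster scales. The error at each scale is proportional to the utility offered at that scale, so errors do not grow with the number of scales. This gives an additive approximation scheme (Theorem 7).

Second, we show that every instance, however overloaded, can be thinned with little loss until the offered utility is a bounded multiple of the attainable utility (Lemma 8).

Third, we combine these results (Theorem 9). For fixed $M$ and $\epsilon$, we compute in polynomial time a policy that earns at least as much as any non-anticipating policy could if all utilities were multiplied by $1-\epsilon$. Under a constant profit margin, we obtain a $(1-\epsilon)$-optimal policy. The running time is multiply exponential in $1/\epsilon$, so the result concerns approximability and is not yet a practical method.

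Several of our tools are borrowed. The shifting argument is from [13], and time stretching is standard in scheduling [14]. Linear programs that track part of a system exactly and the rest in expectation appear in [15, 11], and [11] also defers work to a low-priority buffer.

Section 2 describes the problem. Sections 3 and 4 develop the additive and the relative scheme, respectively. Section 5 concludes.

## 2. Queues with Sigmoid Utilities and Latency Penalties

### 2.1. Problem Description

Tasks of type $i\in\{1,\dots,N\}$ arrive in independent Poisson streams of rates $\lambda_i>0$. Types are observed on arrival, and the system starts empty.

- A task may be assigned, at any time but irrevocably, to one of $M$ operators.
- Each operator divides a unit rate of attention among its tasks and switches at no cost.
- A task may be released at any time, including on arrival. Until then it pays a penalty $c_i>0$ per unit time.
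- A task released after receiving attention $t$ from operator $j$ earns $f_{ij}(t)$, where $f_{ij}$ is non-decreasing and $f_{ij}(0)=0$. An unassigned task earns nothing.

Except in Corollary 10, each $f_{ij}$ is a right-continuous step function given by a finite table. All data are rational, and $|I|$ is the bit size of the instance $I$.

A policy is any randomized rule that does not see future arrivals. Let $U_T$ and $P_T$ be its expected utility and penalty over $[0,T]$, divided by $T$. Its net reward is $J=\liminf_{T\to\infty}(U_T-P_T)$. Define

$$\mathrm{OPT}_\epsilon=\sup_{\text{policies}}\ \limsup_{T\to\infty}\big((1-\epsilon)U_T-P_T\big),\qquad \mathrm{OPT}=\mathrm{OPT}_0. \tag{1}$$

**Example 1 (*Performance of static allocations*).** Take one operator and one type, with $\lambda=1$, $f(t)=\mathbf 1(t\ge1)$ and $c=1-\gamma$. Consider a policy that admits tasks independently at rate $x<1$ and serves them in order. The mean wait is $x/(2(1-x))$, so its net reward is at most $\gamma x-cx^2/2\le\gamma^2/(2c)$. Admitting a task exactly when the operator is free earns $\gamma/2$. Thus static allocations can be arbitrarily far from optimal. □

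### 2.2. Preliminary Results

A policy is *periodic* if it empties the system and restarts independently at the multiples of some period. Its rates $U_T,P_T$ then have limits $U,P$. Any policy can be stopped at a large time and repeated. Hence (1) is unchanged if we allow only periodic policies whose period is a multiple of a prescribed length.

We often release a task earlier than a given policy would. The given policy then continues on a simulated copy of the task, so other tasks are unaffected.

**Lemma 1 (*Removal of extra speed*).** *Suppose a periodic policy for operators of speed $v\ge1$ has rates $U,P$. Then a periodic policy for unit speed has rates $U/v,P$.*

*Proof.* Keep each arrival with probability $1/v$, and run the policy on a clock slowed by the factor $v$. On this clock the arrival rates are $\lambda_i$ and the speed is $v$. Utility per unit of real time is divided by $v$. The average number of tasks of each type in the system is unchanged. □

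Assume that some utility is non-zero. The *attention price* $\Psi>0$ is the unique solution of the piecewise linear equation

$$\sum_i\lambda_i\max_{j,\,t\ge0}\big(f_{ij}(t)-\Psi t\big)=\Psi. \tag{2}$$

Each maximum is an instance of the linear-penalty problem in [2, Section 2.3].

**Lemma 2 (*A lower bound on the optimum*).** *Suppose each $f_{ij}$ is constant on $[T_{ij},\infty)$ and $c_iT_{ij}\le(1-\gamma)f_{ij}(T_{ij})$. Then $\mathrm{OPT}\ge\gamma\Psi$.*

*Proof.* For each type whose maximum in (2) is positive, fix a maximizer $(j,t_i)$, and drop all other types. Since $0<t_i\le T_{ij}$, we have

$$\frac{f_{ij}(t_i)-\Psi t_i}{t_i}\ge\frac{f_{ij}(T_{ij})-\Psi T_{ij}}{T_{ij}}.$$

Hence $c_it_i\le(1-\gamma)f_{ij}(t_i)$.

Serve each arrival for time $t_i$ if its operator is free, and drop it otherwise. Let $\rho_j$ be the sum of $\lambda_it_i$ over the types of operator $j$, and let $\alpha_j\le\Psi$ be their contribution to (2). This operator is free for a fraction $1/(1+\rho_j)$ of the time. Its utility rate is therefore $(\alpha_j+\Psi\rho_j)/(1+\rho_j)\ge\alpha_j$. Thus $U\ge\Psi$ and $P\le(1-\gamma)U$. □

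## 3. Queues with Sigmoid Utilities: Additive Approximation

The *weight* of type $i$ is $w_i=\max_{j,t}f_{ij}(t)$, and the *offered utility* is $W=\sum_i\lambda_iw_i$. In this section we obtain an error $O(\epsilon)W$. Throughout, $O(\cdot)$ hides a factor that depends only on $M$, while a *constant* may depend on $\epsilon$ and $M$.

Let $\epsilon=1/\ell$ for an integer $\ell\ge100$, and put

$$G=\ell^6,\qquad D=\ell^5,\qquad n=G^{2\ell}.$$

### 3.1. Separation of Time Scales

Discard types of weight zero, and scale utilities and penalties so that $W=1/2$. Round each $w_i$ up to a power of two without changing the utilities, so that $\sum_i\lambda_iw_i\le1$.

The *patience* of type $i$ is $\tau_i=w_i/c_i$. Increase $c_i$ by a factor at most $1+\epsilon$ so that $\tau_i$ is a power of $1+\epsilon$. A periodic policy with $J\ge0$ has $P\le U\le1$, so OPT falls by at most $\epsilon$.

The intervals $[G^{2a-1},G^{2a+1})$, $a\in\mathbb Z$, partition the positive reals. For some residue of $a$ modulo $\ell$, the types with patience in the corresponding intervals have $\sum\lambda_iw_i\le\epsilon$. Discard them, at a further loss of at most $\epsilon$.

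The remaining types fall into $L\le N$ non-empty *levels*, numbered by increasing patience. Level $k$ has a *slot length* $\Delta_k$, of the form $G^{2a}$ with $a$ in the chosen residue class, and a *block length* $H_k=n\Delta_k$. Its types satisfy

$$G\Delta_k\le\tau_i<H_k/G. \tag{3}$$

Partition time into level-$k$ blocks of $n$ slots each. Every level-$k$ slot is a union of level-$(k-1)$ blocks. Let $m_k$ be the sum of $\lambda_iw_i$ over level $k$, and let $\bar m_k=m_1+\dots+m_k\le1$.

A policy is *aligned* if it satisfies two conditions:

- No task receives more than $w_i/\epsilon$ attention.
- Each level-$k$ task is released by the end of slot $n-D$ of the level-$k$ block in which it arrives. A task arriving later in the block is released at once.

**Lemma 3 (*Aligned policies*).** *Some aligned policy on a single level-$L$ block has expected net reward at least $\mathrm{OPT}-O(\epsilon)$ per unit time.*

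*Proof.* Take a periodic policy with $J\ge\max\{0,\mathrm{OPT}-\epsilon\}$ whose period is a multiple of $H_L$. Release each task when it is about to violate alignment. Penalties do not increase, and only three groups of tasks can lose utility.

(a) Tasks that would receive more than $w_i/\epsilon$ attention. Their total weight per unit time is at most $\epsilon M$.

(b) Tasks that would stay longer than $\tau_i/\epsilon$. Their total weight per unit time is at most $\epsilon P\le\epsilon$.

(c) Tasks arriving within $\tau_i/\epsilon+D\Delta_k$ of the end of their block. By (3), these form a fraction at most $\ell/G+D/n\le\epsilon$ of each type.

Now take the best level-$L$ block in the period, and treat the earlier history as internal randomness. □

### 3.2. Finite Description of a Level

Fix a level and write $\Delta,H,m$ for its parameters. We consider only arrivals in the first $n-D$ slots of a block.

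Let $\omega=\eta mH$ and $K=1/(\epsilon\eta)$, for a constant $\eta$ chosen below. A task is *small* if $w_i\le\omega$ and *large* otherwise. Its attention is measured in quanta of size $q_i$, with at most $Q$ quanta per slot:

$$(q_i,Q)=\begin{cases}\big(\epsilon w_i/n,\ \ n\ell^2\big)&\text{for small tasks},\\[2pt] \big(\epsilon\min\{w_i,H\}/(n^2K),\ \ n^2K\ell^2\big)&\text{for large tasks}.\end{cases}$$

No aligned policy gives a task more than $Qq_i$ attention. The *rounded utility* of $a\le nQ$ quanta from operator $j$ is $f_{ij}(aq_i)$, rounded down to a multiple of $\epsilon w_i$. The *shape* of a type consists of $\tau_i$ and its table of rounded utilities divided by $w_i$.

An *itinerary* has one symbol for each slot from the arrival of a task to its release, which occurs by slot $n-D$. The symbol gives the operator (if one has been assigned), the number of quanta received in the slot, and whether the task is released. An operator, once named, cannot change. An itinerary earns its rounded utility and is *charged* $c_i\Delta$ for every slot except its last.

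Let the integer $C$ bound both the number of possible shapes of small types and the number of possible prefixes of their itineraries. It is a constant that does not depend on $\eta$. Set

$$\eta=\big(\epsilon/(3nC^2)\big)^2.$$

**Small tasks.** A *cohort* consists of the small tasks with a given shape and arrival slot. If its expected total weight is $\mu$, associate with it $\lfloor\mu/\omega\rfloor$ *packets*. These are fictitious small tasks of weight $\omega$ with the same shape and arrival slot. A block has at most $1/\eta$ packets. For a given shape and itinerary, the attention, charge and rounded utility are all proportional to weight.

**Lemma 4 (*Emulation*).** *For each cohort, let $X$ be its tasks and $Y$ its packets, or conversely. If the itineraries of $X$ are revealed slot by slot, then itineraries for $Y$ can be chosen slot by slot so that the following statements hold:*

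(i). *in each slot, every member of $Y$ still present either is released without attention or copies the current prefix of a member of $X$, and the members copying a prefix weigh no more than the members of $X$ having it; hence $Y$ uses no more attention from any operator, and is charged no more, than $X$;*

(ii). *summed over the cohorts of a block, the expected rounded utility of $Y$ is at least that of $X$ minus $\epsilon mH$.*

*Proof.* Write $w(\cdot)$ for total weight. Let $X_p$ be the members of $X$ with prefix $p$, and put $Y_\emptyset=Y$. When the next symbols are revealed, consider the extensions $p'$ of $p$ in turn. Fill $Y_{p'}$ with unused members of $Y_p$ as long as $w(Y_{p'})\le w(X_{p'})$ can be maintained. Release any members left over. This gives (i).

Let $\delta_p=w(X_p)-w(Y_p)$. If no member is left over, then $\sum_{p'}\delta_{p'}=\delta_p$. Otherwise every $\delta_{p'}$ is smaller than $\omega$. Summing over the tree of prefixes, the deficits of the complete itineraries total at most $|\delta_\emptyset|+C\omega$. This bounds the lost utility, because utility is at most weight.

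The weight of a cohort has variance at most $\omega\mu\le\eta(mH)^2$. Hence $\mathbb E|\delta_\emptyset|\le(\sqrt\eta+\eta)mH$. There are at most $nC$ cohorts, so the expected loss is at most $3nC^2\sqrt\eta\,mH=\epsilon mH$. □

**Large tasks.** The *label* of a large task is its weight and shape. The task is *huge* if $w_i>mH/\epsilon$. Since weights are powers of two, the other large tasks have only a constant number of labels. The expected number $\rho$ of large tasks in a slot is at most $1/\eta$. The expected number of huge tasks in a block is at most $\epsilon$.

Fix a rational $\theta\in[(1-\epsilon)e^{-\rho},e^{-\rho}]$. At the end of a slot, *screen* its large arrivals as follows.

1. Delete them all if there are more than $K$ of them. Independently, delete them all with probability $1-\theta e^\rho$.
2. Delete every remaining huge task that is preceded by a surviving huge task in the block.

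The coin serves only to make probabilities rational. After the first step, a non-empty list of labels with arrival rates $\lambda^{(1)},\dots,\lambda^{(a)}$, where $a\le K$, has probability $\theta\Delta^a\lambda^{(1)}\cdots\lambda^{(a)}/a!$.

We use the Mecke formula [16]: an expected sum over Poisson arrivals may be computed by adding one arrival to the process and integrating against its intensity. By Markov's inequality, an added large task is deleted with probability at most $3\epsilon$. Thus screening deletes expected weight at most $3\epsilon mH$ per block.

**Records.** The packets and the surviving large tasks are called *items*. A *record* is a sequence $h=(A_1,d_1,\dots,A_s,d_s)$ with $0\le s\le n$. Here $A_s$ lists the labels of the surviving arrivals in slot $s$, and $d_s$ gives the symbols of the items in that slot. Both are empty for $s>n-D$.

Let $Z(h)\in\mathbb R^M_{\ge0}$ be the attention prescribed in the last slot of $h$, divided by $\Delta$. We allow only records for which $Z\le2\cdot\mathbf 1$ in every slot. Let $r(h)$ be the rounded utility earned minus the charge incurred in the last slot. Let $p(A\mid h)$ be the probability that screening next produces the list $A$.

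A record has a constant number of items, at most one of which is huge. The number of records is therefore at most a constant times $N$. Each $p(A\mid h)$ is computed from a constant number of rational terms, since deleted huge tasks enter only through their total rate.

### 3.3. Approximation Algorithm

A *budget* is a vector in $\mathcal B=\{0,\epsilon/N,2\epsilon/N,\dots,1+4\epsilon\}^M$. It limits the expected attention per unit time of each operator.

Set $V_0=0$. For $b\in\mathcal B$, let $V_k(b)$ be the value of the following linear program over the records of level $k$:

$$\begin{aligned}
\underset{x,y\ge0}{\text{maximize}}\quad&\frac1{H_k}\sum_{h\ne\emptyset} r(h)x(h)+\frac1n\sum_{h,\beta}V_{k-1}(\beta)\,y(h,\beta)\\
\text{subject to}\quad&x(\emptyset)=1,\qquad\sum_dx(hAd)=p(A\mid h)\,x(h),\qquad\sum_{\beta\in\mathcal B}y(h,\beta)=x(h),\\
&u(h)\le(1+4\epsilon)\,x(h)\mathbf 1,\qquad\frac1n\sum_hu(h)\le b,
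\end{aligned}\tag{4}$$

where

$$u(h)=\sum_\beta\beta\,y(h,\beta)+\sum_{A,d}Z(hAd)\,x(hAd).$$

In the constraints and in $y$, the record $h$ has fewer than $n$ slots. The variable $x(h)$ is the probability of reaching $h$. The variable $y(h,\beta)$ is the probability of reaching $h$ and giving budget $\beta$ to the lower levels in the next slot. The program is always feasible, since one may release every item at once and choose $\beta=0$.

**Lemma 5 (*Upper bound*).** *Let $e_k=\epsilon\bar m_k+k\epsilon/N$. Consider an aligned policy for levels $1,\dots,k$ on one level-$k$ block. Let $z\in[0,1]^M$ and $J$ be its expected attention and net reward per unit time. Then $V_k(b)\ge J-6\epsilon\bar m_k$ for every budget $b\ge z+e_k\mathbf 1$.*

*Proof.* We use induction on $k$; the case $k=0$ has no tasks. Note that $e_k\le2\epsilon$.

Run the policy and write down the itinerary of each level-$k$ task, rounding its attention in each slot up to whole quanta. Screen the large tasks, and let the packets emulate the small tasks. This produces a record $h_s$ by the end of each slot $s$. Let $x(h)$ be the probability that $h$ is produced. The arrivals and the screening coin of a slot are independent of the past, so the equations for $x$ hold.

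Let $\Delta Z_s^0$ be the attention the policy actually gives to level $k$ in slot $s$. Let $\sigma$ be the sum of the quantum sizes of all items in the block. Lemma 4(i) shows that rounding adds at most one quantum per item, so

$$Z(h_s)\le Z^0_s+(\sigma/\Delta)\mathbf 1.$$

The packets contribute at most $\epsilon mH/n\le\epsilon\Delta$ to $\sigma$. The at most $nK$ large items also contribute at most $\epsilon\Delta$. Thus $\sigma\le2\epsilon\Delta$, and all records produced are allowed. Every quantum is at most $\epsilon/n$ times the weight of its item, so also $\mathbb E\sigma\le\epsilon m\Delta$.

Now condition on $h_{s-1}=h$. Choose a level-$(k-1)$ block uniformly within slot $s$, and restrict the policy to the lower levels in that block. The lower-level arrivals in that block are independent of the conditioning event, the other arrivals and the policy's coins. The restriction is therefore an aligned randomized policy. Let $z(h)$ and $J(h)$ be its attention and net reward rates; both are zero if $k=1$.

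Round $z(h)+e_{k-1}\mathbf 1$ up to a budget $\beta(h)$. Put $y(h,\beta(h))=x(h)$, and set the other $y(h,\cdot)$ to zero. The operators have unit speed, so $z(h)+\mathbb E[Z_s^0\mid h]\le\mathbf 1$. This gives $u(h)\le(1+4\epsilon)x(h)\mathbf 1$. Averaging over slots gives

$$\frac1n\sum_hu(h)\le z+\big(e_{k-1}+\epsilon/N+\epsilon m\big)\mathbf 1=z+e_k\mathbf 1.$$

Hence $(x,y)$ is feasible.

By induction, $V_{k-1}(\beta(h))\ge J(h)-6\epsilon\bar m_{k-1}$. At level $k$, rounding the utility costs a task at most $\epsilon w_i$. Its charge exceeds its true penalty by at most $c_i\Delta\le\epsilon w_i$, by (3). Screening costs at most $3\epsilon mH$ in expectation, and emulation at most $\epsilon mH$. The total loss at level $k$ is thus at most $6\epsilon mH$. □

Program (4) limits the total attention only in conditional expectation. Algorithm 1 therefore places the prescribed work on a list and allows $D$ additional slots for its completion.

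---

**Algorithm 1:** *Queue with Sigmoid Utilities: Additive Approximation*

*% offline phase*

1. Form the levels. For $k=1,\dots,L$ and every $b\in\mathcal B$, solve (4).

*% online phase, at speed $v=1+5\epsilon$; convert to unit speed by Lemma 1*

2. Each operator keeps one list of work orders per level and always serves its lowest non-empty level.
3. Run $\texttt{Block}(L,(1+4\epsilon)\mathbf 1)$ on every level-$L$ block.

**function** $\texttt{Block}(k,b)$: do nothing if $k=0$. Otherwise take the solution $(x,y)$ for $V_k(b)$, set $h=\emptyset$, and for $s=1,\dots,n$:

4. Draw $\beta$ with probability $y(h,\beta)/x(h)$. Run $\texttt{Block}(k-1,\beta)$ on every level-$(k-1)$ block in slot $s$.
5. At the end of the slot, obtain $A$ by screening and release the deleted tasks. If $s>n-D$, release all level-$k$ arrivals of the slot instead.
6. Draw $d$ with probability $x(hAd)/\big(p(A\mid h)x(h)\big)$ and set $h\leftarrow hAd$. Let the small tasks emulate the packets.
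7. Append the attention now prescribed for real tasks to the level-$k$ lists.
8. Release the tasks whose itineraries ended in slot $s-D$, and cancel their unfinished orders.

---

**Lemma 6 (*Performance of a block*).** *In expectation and per unit time, $\texttt{Block}(k,b)$ uses attention at most $b$ and earns net reward at least $V_k(b)-(M+3)\epsilon\bar m_k$.*

*Proof.* Every task leaves within its block, and higher levels never delay lower ones. Each call therefore depends only on its budget and on its own arrivals and coins. It reaches the record $h$ with probability $x(h)$. The attention bound follows by induction from Lemma 4(i) and the last constraint of (4).

Call the block *late* if some level-$k$ order is unfinished $D$ slots after it was issued. If the block is not late, every level-$k$ task earns at least its rounded utility. We show that lateness is unlikely.

Fix an operator. Let $\Delta Y_s$ be the attention it gives to lower levels in slot $s$, and let $Z_s$ be its coordinate of $Z(h_s)$. Its orders issued at the end of slot $s$ total at most $\Delta Z_s$. Put $X_s=Y_s+Z_s\in[0,4]$. The attention bound for level $k-1$ and the constraint on $u(h)$ give

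$$\mathbb E[X_s\mid\text{history before slot }s]\le1+4\epsilon=v-\epsilon. \tag{5}$$

Suppose an order issued at the end of slot $s$ is unfinished at the end of slot $s+D$. Let $s_0\le s$ be the last slot at whose end the list was empty just before new orders were added. During slots $s_0+1,\dots,s+D$, all attention not used by lower levels goes to this list. Hence

$$\sum_{t=s_0+1}^{s+D}(v-Y_t)\le\sum_{t=s_0}^{s+D}Z_t.$$

With $a=s+D-s_0+1\ge D$, this implies

$$\sum_{t=s_0}^{s+D}\big(X_t-(v-\epsilon)\big)\ge\epsilon a-2. \tag{6}$$

To bound the weight that arrives in late blocks, add one level-$k$ task at a fixed time. The record still has $x(h)>0$, because every list that screening can produce has positive probability. Thus (5) remains true in every slot except that of the added task. Omitting that slot from (6) leaves a sum of at least $\epsilon a-5\ge\epsilon a/2$.

By the Azuma–Hoeffding inequality, a sum of at most $a$ adapted variables in $[0,4]$ exceeds the sum of their conditional means by $\xi$ with probability at most $\exp(-\xi^2/(8a))$. Therefore (6) has probability at most $\exp(-\epsilon^2D/32)$. A union bound over operators and pairs $(s_0,s)$ shows that the block is late with probability at most

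$$Mn^2e^{-\epsilon^2D/32}=M\ell^{24\ell}e^{-\ell^3/32}\le M\epsilon,$$

where we used $\ell\ge100$. By the Mecke formula, lateness costs at most $M\epsilon mH$ in expected utility.

Each task, including one released in step 5, pays at most $c_i(D+1)\Delta\le2\epsilon w_i$ more than its charge. Emulation costs at most $\epsilon mH$. Level $k$ thus earns the first term of the objective in (4), less at most $(M+3)\epsilon m$. The induction hypothesis accounts for the second term. □

**Theorem 7 (*Additive approximation*).** *There is a computable function $F$ such that, for every $\epsilon>0$, a periodic policy with $J\ge\mathrm{OPT}-\epsilon W$ can be computed in time $F(\epsilon,M)\,|I|^{O(M)}$.*

*Proof.* Lemmas 3 and 5 give $V_L((1+4\epsilon)\mathbf 1)\ge\mathrm{OPT}-O(\epsilon)$. By Lemmas 6 and 1, Algorithm 1 earns this amount less $O(\epsilon)$. Restoring the original penalties can only help. Rescaling $\epsilon$ gives the stated error.

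We solve $L|\mathcal B|$ linear programs, each with at most a constant times $N|\mathcal B|$ variables and constraints. The constraints do not involve $V_{k-1}$, so basic optimal solutions have polynomial bit size. The common denominator of the values $V_k(\cdot)$ therefore grows by only polynomially many bits per level. □

The policy is stored as the table of these solutions. It is executed by sampling from the table at slot boundaries and by the greedy rule of Lemma 4.

## 4. Queues with Sigmoid Utilities: Relative Approximation

In an overloaded queue, $W$ can exceed OPT by an arbitrary factor. We first remove this difficulty and then present the main algorithm.

### 4.1. Reduction of the Offered Utility

A *thinning* of $I$ is an instance obtained by splitting each stream at random into substreams, discarding some of them, and capping the utilities of each remaining substream at some *ceiling*. Any policy for a thinning can be run on $I$ and earns at least as much there.

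**Lemma 8 (*Thinning*).** *For every $\epsilon>0$, one can compute, in time at most a constant times $|I|^{O(1)}$, a thinning $I'$ such that*

$$W(I')\le C'\Psi(I)\qquad\text{and}\qquad\mathrm{OPT}(I')\ge\mathrm{OPT}(I)-\epsilon\Psi(I),$$

*where $C'$ is a computable function of $\epsilon$ and $M$ only.*

*Proof.* See Appendix. □

### 4.2. Approximation Algorithm

Let $t^*_{ij}$ be the smallest maximizer of $f_{ij}(t)-c_it$, that is, the best duration for a task served in isolation. The instance has *margin* $\gamma\in(0,1)$ if $c_it^*_{ij}\le(1-\gamma)f_{ij}(t^*_{ij})$ for all $i,j$. Pairs with $t^*_{ij}=0$ satisfy this automatically.

---

**Algorithm 2:** *Queue with Sigmoid Utilities: Relative Approximation*

**Input:** an instance $I$, an accuracy $\epsilon\in(0,1)$, and optionally a margin $\gamma$ of $I$.

1. If a margin is supplied, set $\epsilon_0=0$. Otherwise set $\epsilon_0=\gamma=\epsilon$.
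2. Let $T_{ij}$ be the smallest maximizer of $(1-\epsilon_0)f_{ij}(t)-c_it$. Form $I_1$ by replacing $f_{ij}(t)$ with $f_{ij}(\min\{t,T_{ij}\})$. If all these utilities vanish, return the policy that drops every task.
3. Apply Lemma 8 to $I_1$ with accuracy $\epsilon\gamma/2$, obtaining $I'$ and $C'$.
4. Return the policy of Theorem 7 for $I'$ with accuracy $\epsilon\gamma/(2C')$.

---

**Theorem 9 (*Queues with sigmoid utilities*).** *For the preemptive queue of Section 2.1 with non-decreasing tabulated utilities, there is a computable function $F$ such that the following statements hold:*

(i). *on every instance, Algorithm 2 without a supplied margin runs in time $F(\epsilon,M)\,|I|^{O(M)}$ and returns a policy with $J\ge\mathrm{OPT}_\epsilon$;*

(ii). *given a margin $\gamma$ of the instance, Algorithm 2 runs in time $F(\epsilon\gamma,M)\,|I|^{O(M)}$ and returns a policy with $J\ge(1-\epsilon)\mathrm{OPT}$.*

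*Proof.* Suppose a policy gives a task attention $t>T_{ij}$. Releasing it at attention $T_{ij}$ saves a penalty of at least

$$c_i(t-T_{ij})\ge(1-\epsilon_0)\big(f_{ij}(t)-f_{ij}(T_{ij})\big).$$

Hence $\mathrm{OPT}_{\epsilon_0}(I)=\mathrm{OPT}_{\epsilon_0}(I_1)$. This also settles the case in which step 2 returns.

In both cases $c_iT_{ij}\le(1-\gamma)f_{ij}(T_{ij})$. In case (ii) this is the margin condition. In case (i) it holds because the maximum in step 2 is non-negative. Lemma 2 gives $\gamma\Psi(I_1)\le\mathrm{OPT}(I_1)$. By Lemma 8 and Theorem 7,

$$J\ge\mathrm{OPT}(I_1)-\epsilon\gamma\Psi(I_1)\ge(1-\epsilon)\mathrm{OPT}(I_1).$$

This proves (ii). Since penalties are non-negative, $(1-\epsilon)\mathrm{OPT}(I_1)\ge\mathrm{OPT}_\epsilon(I_1)$, which proves (i). The running times follow from Lemma 8 and Theorem 7. □

**Corollary 10 (*Lipschitz sigmoid functions*).** *Suppose the utilities are non-decreasing, vanish at zero, have a known upper bound $\bar w$ and Lipschitz constant $B$, and can be evaluated to any precision in polynomial time. For fixed $\epsilon$ and $M$, a policy with $J\ge\mathrm{OPT}_{2\epsilon}-\delta$ can be computed in time polynomial in the input size and $\log(1/\delta)$.*

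*Proof.* No policy benefits from giving a task more than $\bar w/c_i$ attention. Put $t_0=\delta/(B\sum_i\lambda_i)$. Tabulate each utility from below, with error at most $Bt_0$, at the points $t_0(1+\epsilon)^a$, $a\ge0$, up to the first one beyond $\bar w/c_i$. Take running maxima to obtain non-negative step functions $\tilde f_{ij}\le f_{ij}$. They satisfy

$$\tilde f_{ij}((1+\epsilon)t)\ge f_{ij}(t)-Bt_0\qquad\text{for }t\le\bar w/c_i.$$

Run any periodic policy with rates $U,P$ on the tables at speed $1+\epsilon$, and apply Lemma 1. The result has utility rate at least $(1-\epsilon)U-\delta$ and penalty rate $P$. Now apply Theorem 9(i) to the tables. □

**Corollary 11 (*Identical operators*).** *Suppose the utilities are tabulated and $f_{ij}=f_i$ for all $j$. For fixed $\epsilon<1/2$, a policy with $J\ge\mathrm{OPT}_{2\epsilon}$ can be computed in polynomial time even when $M$ is part of the input.*

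*Proof.* If $M<\epsilon^{-3}$, use Theorem 9(i). Otherwise maximize $\sum_{i,t}\lambda_ix_{it}(f_i(t)-c_it)$ over $x\ge0$, subject to $\sum_tx_{it}\le1$ and $\sum_{i,t}\lambda_ix_{it}t\le M$, where $t$ ranges over the breakpoints. The value is at least OPT, since a task stays at least as long as it is served.

Select duration $t$ for an arrival of type $i$ with probability $(1-\epsilon)x_{it}$. Serve a selected task if an operator is free, and drop all other tasks. The number of busy operators is dominated by a Poisson variable of mean at most $(1-\epsilon)M$. By Chebyshev's inequality, a selected task is lost with probability at most $1/(\epsilon^2M)\le\epsilon$. Thus $J\ge(1-2\epsilon)\mathrm{OPT}\ge\mathrm{OPT}_{2\epsilon}$. □

## 5. Conclusions and Future Directions

We considered the joint control of admission, routing, scheduling and service duration in a preemptive Poisson queue with linear latency penalties. For a fixed number of operators, or any number of identical ones, a policy computable in polynomial time matches every adaptive policy up to any fixed fraction of that policy's utility. This holds for any number of types, any load and any spread of time scales.

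Several questions remain open. Our analysis needs preemption, because it lets a slow level use attention in arbitrarily small pieces. It therefore does not cover the in-order service of [3, 4]. We do not know whether the margin in Theorem 9(ii) can be removed, or whether the dependence on $1/\epsilon$ can be made polynomial. It would also be useful to let the policy observe the evidence as it accumulates during service.

## Appendix

### A-1. Proof of Lemma 8

The idea is that a long service of a kind that is plentiful can be replaced by services drawn from a pool of bounded load.

It suffices to obtain an error $O(\epsilon)\Psi$ for $\epsilon=1/\ell$ with $\ell\ge100$. Scale utilities and penalties so that $\Psi=1$, and put

$$a_i=\max_{j,t}\big(f_{ij}(t)-t\big)+\frac{1}{\sum_{i'}\lambda_{i'}}.$$

Then

$$f_{ij}(t)\le a_i+t,\qquad\sum_i\lambda_ia_i=2. \tag{A.1}$$

In particular, every periodic policy of speed at most two has $U\le2M+2$.

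**Windows and kinds.** Let $R_\nu=\ell^\nu$ for $\nu\in\mathbb Z$, and let $\Gamma=\ell^\ell$. *Window* $\nu$ is the attention range $[R_\nu,\Gamma R_\nu)$. A triple $(i,j,\nu)$ is *long* if $a_i<R_\nu\le t_{\max}$, where $t_{\max}$ is the largest breakpoint in the input. There are polynomially many long triples. The *profile* of a long triple is

$$\varphi(g)=\big\lfloor\min\{f_{ij}(gR_\nu)/R_\nu,\ g\}\big\rfloor,\qquad g=1,\dots,\Gamma.$$

There are at most $C_0=M(\Gamma+1)^\Gamma$ pairs of an operator and a profile.

A type is *urgent* if $c_i>1$ and *patient* if $c_i\le\epsilon/C_0$. The patient types form one penalty class. Divide the remaining non-urgent types into a constant number of classes, within each of which penalties differ by a factor at most $1+\epsilon$.

The *kind* of a long, non-urgent triple consists of its operator, profile and penalty class. Let the constant $C_1$ bound the number of kinds, and put $\Theta=C_1(\ell+1)\ell^2$. For a kind $\kappa$, let $\rho_\kappa(\nu)$ be the sum of $\lambda_iR_\nu$ over its triples in window $\nu$. Let $\nu_\kappa$ be the least $\nu$ with $\sum_{\nu'\le\nu}\rho_\kappa(\nu')\ge2\Theta$, or $\infty$ if there is none.

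**The thinning.** A *pool* is a set of types, each with a window $\nu_i$. For each kind with $\nu_\kappa<\infty$, form the following pools.

- The *short pool* contains every type that has kind $\kappa$ in some window at most $\nu_\kappa$, with $\nu_i$ the largest such window.
- For each $\nu\in[\nu_\kappa,\nu_\kappa+\ell)$ with $\rho_\kappa(\nu)\ge\Theta$, the *twin pool* $(\kappa,\nu)$ contains the types that have kind $\kappa$ in window $\nu$, with $\nu_i=\nu$.

Every pool has $\sum\lambda_iR_{\nu_i}\ge\Theta$. For short pools this follows from $\sum_{\nu\le\nu_i}R_\nu\le2R_{\nu_i}$.

Give each pool substreams with rates $\lambda_i'$ proportional to $\lambda_i$, scaled so that

$$\sum\lambda_i'R_{\nu_i}=1/\epsilon, \tag{A.2}$$

and with ceilings $\Gamma R_{\nu_i}$. Each pool has offered utility at most $\Gamma/\epsilon$ and uses a fraction at most $\ell/\Theta$ of any stream. There are at most $C_1(\ell+1)$ pools, so together they use a fraction at most $\epsilon$.

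A long triple $(i,j,\nu)$ is *replaceable* in the following four cases, where $\kappa$ denotes its kind:

(a) $i$ is urgent;

(b) $i$ is neither urgent nor patient, and the twin pool $(\kappa,\nu)$ exists;

(c) $i$ is neither urgent nor patient, and $\nu\ge\nu_\kappa+\ell$;

(d) $i$ is patient and $\nu\ge\nu_\kappa$.

The sum of $\lambda_iR_\nu$ over the other long triples is at most $C_1(\ell+2)\Theta$. Let $R^{(i)}$ be the maximum of $a_i$ and the values $R_\nu$ of the non-replaceable long triples of type $i$. Give type $i$ a *main substream* of rate $(1-\epsilon)\lambda_i$ with ceiling $a_i+\Gamma R^{(i)}$. This defines $I'$, and

$$W(I')\le2+\Gamma\big(2+C_1(\ell+2)\Theta\big)+C_1(\ell+1)\Gamma/\epsilon=:C'.$$

**Simulation.** Let $\pi$ be a periodic policy for $I$ with $J\ge0$, so that $P\le U=O(1)$. We may assume that it gives no task more than $t_{\max}$ attention.

For some residue of $\nu$ modulo $\ell$, the tasks whose final attention lies in one of the corresponding ranges $[R_\nu,R_{\nu+1})$ carry utility at most $\epsilon U$. We give up their utility and call the other tasks *regular*. Use only the windows in this residue class; they partition $(0,\infty)$. A regular task that ends in window $\nu$ with attention $t$ has $R_\nu\le\epsilon t$.

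We construct a policy for $I'$ at speed $1+4\epsilon$. It simulates $\pi$ on *virtual tasks*, namely the main substreams together with fictitious arrivals of rates $\epsilon\lambda_i$. The simulation is independent of the pools.

A real task from a main substream copies its virtual task until the latter enters a window with $R_\nu>R^{(i)}$. The real task is then released. If the virtual task ends before that, the ceiling does not bind, by (A.1). On such tasks we lose only the fictitious fraction $\epsilon$ of the utility.

Every later window is replaceable. In case (b) the virtual task *uses* the twin pool, and in cases (c) and (d) it uses the short pool. Offer each arrival of a pool to at most one virtual task using that pool, choosing each with probability equal to its current attention rate. These rates sum to at most one, because a pool belongs to one operator. Arrivals that are not taken are released at once. Conditional on the simulation, a virtual task receives offers as Poisson streams of rates $\lambda_i'$, when time is measured by its own attention.

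A task that is taken is called a *stand-in*. Except in case (d), it is released at the latest when its virtual task leaves the window or is released.

The rules below apply in every such window. We count their earnings only in the final window of a regular task. Let this task end with attention $t$, and write $R=R_\nu\le\epsilon t$ and $g=\lceil t/R\rceil\le\Gamma$. Since $a_i<R$, (A.1) gives

$$gR\le(1+\epsilon)t,\qquad\varphi(g)R\ge\min\{f_{ij}(t),t\}-R\ge f_{ij}(t)-2\epsilon t. \tag{A.3}$$

*Case (a).* Take no stand-in. The penalty saved is at least $t-R\ge f_{ij}(t)-2\epsilon t$.

*Case (b).* Take the first offer, and give it $1+4\epsilon$ times the virtual attention from then on. By (A.2), offers have rate $1/(\epsilon R)$, so one comes within attention $R$ with probability at least $1-\epsilon$. The stand-in then receives at least

$$(1+4\epsilon)(t-2R)\ge(1+\epsilon)t\ge gR$$

and earns at least $\varphi(g)R$. By (A.3), the expected utility is at least $f_{ij}(t)-4\epsilon t$.

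*Case (c).* Let $g^*$ maximize $\varphi(g')/g'$ over $g'\le\Gamma$, and let $\zeta\le1$ be the maximum. Whenever there is no stand-in, take the next offer. Give a stand-in of type $i'$ attention $g^*R_{\nu_{i'}}$ at the virtual rate, and then release it. Each completed stand-in earns at least $\zeta$ per unit of attention. Its duration is at most $\Gamma R_{\nu_\kappa}\le R$.

Let $S$ be the virtual attention spent in this window without a stand-in. By (A.2), the stand-ins taken have expected total duration at least $\mathbb E[S]/\epsilon$. That total is also at most $(t-R)+R=t$. Hence $\mathbb E[S]\le\epsilon t$.

The expected attention given to completed stand-ins is therefore at least $t-2R-\epsilon t\ge(1-3\epsilon)t$. By (A.3), $\zeta(1+\epsilon)t\ge\varphi(g)R$, so they earn at least $f_{ij}(t)-6\epsilon t$ in expectation.

*Case (d).* Proceed as in case (c), but let all virtual tasks using the pool share one stand-in. Keep it until it is completed or the period ends. If these tasks supply total attention $t'$ in a period, the argument of case (c) shows that completed stand-ins receive at least $(1-\epsilon)t'-2\Gamma R_{\nu_\kappa}$ in expectation.

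Replace the period by a large multiple, so that the last term, summed over kinds, costs at most $\epsilon$ per unit time. Each regular task can then be credited with

$$\zeta(1-\epsilon)(t-R)\ge f_{ij}(t)-6\epsilon t.$$

There are at most $C_0$ shared stand-ins at any time, so their total penalty rate is at most $\epsilon$.

**Total loss.** Apart from shared stand-ins, each virtual task is represented by at most one real task at a time, whose penalty rate is at most $(1+\epsilon)c_i$. The final attentions $t$ sum to at most $M$ per unit time. The constructed policy therefore has net reward at least

$$(1-2\epsilon)U-6\epsilon M-(1+\epsilon)P-2\epsilon=U-P-O(\epsilon).$$

Lemma 1 removes the extra speed at a further cost $O(\epsilon)$. Taking the supremum over $\pi$ proves the lemma. □
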